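\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vv}{\mathbf{v}}

\title{Occlusion in place of repulsion: density bounds and droplets\\ for swarms of noisy neural ring walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ring models describe how one animal steers among attractive targets, and Strickland and Bernoff recently extended them to targets of finite size. We ask what a population does when the targets are the other animals. Swarm models normally need repulsion to keep the density from growing with the population. We prove that occlusion can do this work. Consider $N$ opaque discs in the plane that move at constant speed with angular noise and may overlap freely. Suppose that the response of each is at most proportional to the fraction of open sky it sees. Then, from any initial state and on scales large compared with the body size and the persistence length, the expected number of neighbors is eventually bounded independently of $N$. With visual input resolved by direction, the hypothesis holds for every front-biased ring and for every ring subject to neural noise. For rings with neural noise we derive an aggregation--diffusion equation, in the limit of weak steering followed by the limit of many small walkers. It has radially decreasing steady states of every mass, and as the mass grows all of them approach a uniform disc with one explicit density. The area per individual is a constant times the body width times the turning radius. As the neural noise vanishes, this density stays bounded for front-biased rings. It diverges logarithmically when the weighting equals the neural density and the inverse temperature exceeds $4$.
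\end{abstract}

\bigskip
\textbf{Subject:} Mathematical biology, collective behavior, visual interactions, interacting particle systems

\section{Introduction}

Agent-based models of animal groups are usually built from two opposing ingredients. Attraction holds the group together, and repulsion sets the distance between its members. When the repulsion is too weak the model is \emph{catastrophic}: adding individuals raises the density rather than the area. For pairwise forces, Mogilner et al.\ \cite{Mog2003} and D'Orsogna et al.\ \cite{DOr2006} determined how strongly repulsion must dominate to avoid this. In continuum models density-dependent dispersal plays the same role, and it produces large aggregations with constant density and sharp edges \cite{Top2006}.

Neural ring models start from perception rather than from forces. An animal registers the bearings of its targets, a network of spins reduces them to a consensus, and the animal turns toward that consensus \cite{Sri2021,Gor2024}. Mechanisms of this kind have been proposed for locust swarms \cite{Say2025}. Strickland and Bernoff \cite{SB2026} gave the targets a finite size, allowed them to hide one another, and introduced a neural density and a neural weighting that can favor the front of the visual field. They studied one walker among fixed targets. To describe a swarm, the targets must be the other walkers, and here there is an apparent obstacle. Every target is attractive, so nothing in the model seems able to set a density.

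Several earlier works regulate density without pairwise repulsion. Pearce et al.\ \cite{Pea2014} simulate birds that align and steer toward light--dark edges in their view, and they find flocks of intermediate opacity. They remark that steering toward the darkest part of the view tends to cause collapse. Gorbonos and Gov \cite{GG2017} argue by linear stability analysis that a normalized, rapidly decaying attraction can select a density, without occlusion. Cohesion produced by individuals at the rim of a group appears in simulations \cite{PT2014,GH2026}. It has a solvable one-dimensional analogue in the Atlas model, where only the lowest particle is pushed \cite{PP2008}. The picture of mutual shadowing as an external pressure goes back to Le Sage, and to Spitzer's work on interstellar dust \cite{Spi1941}. We know of no earlier proof of a density bound, uniform in the population, for a swarm with visual occlusion.

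In this paper we pass from the neural ring to the density of the swarm in three steps.
\begin{enumerate}
\item \textbf{Crowding.} For noisy walkers whose response is bounded by a multiple of the open sky, we bound the crowding uniformly in time and in the population (Theorem \ref{thm:crowd}). This concerns the agent-based model itself, with no mean-field approximation.
\item \textbf{Cohesion.} For rings with neural noise and weak steering we derive a continuum equation (Theorem \ref{thm:limit}). We show that its large, radially decreasing steady states have constant density and a fixed edge profile, both of which we compute (Theorem \ref{thm:drop}).
\item \textbf{Neural geometry.} We verify the hypothesis of the first step for neural rings, and we show how the density depends on the relation between neural weighting and neural density (Theorem \ref{thm:ring}).
\end{enumerate}
All three rest on the same observation. A walker deep inside a swarm sees its companions in every direction and has no reason to turn, and the number of walkers that can see out of a region grows only like its perimeter. The total attraction therefore acts as a bounded pressure, which noise balances at a finite density.

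\section{Methods}

\subsection{Perception within a swarm}

Write $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $e^\perp(\varphi)=(-\sin\varphi,\cos\varphi)$. Each of $N$ walkers is a closed, opaque disc of radius $a$, with center $X_j\in\mathbb{R}^2$ and heading $\Phi_j$. The discs may overlap, so their size affects only what is seen. As in \cite{Pea2014,BR2020}, the allocentric view of walker $j$ is
\[
J_j(\varphi)=\begin{cases}1&\text{if the ray }\{X_j+se(\varphi):s\ge0\}\text{ meets another disc,}\\0&\text{otherwise.}\end{cases}
\]
Its egocentric view is $I_j(\theta)=J_j(\Phi_j+\theta)$. More generally, a \emph{view} is a measurable function $I$ from the circle to $[0,1]$, and its \emph{sky fraction} is
\[
S(I)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-I)\,d\theta .
\]
We abbreviate $S_j=S(I_j)$.

\subsection{The neural consensus}

The neural density $\mu$ is an even, bounded probability density on $[-\pi,\pi]$. It is nonincreasing in $|\theta|$, positive on some interval $(-b,b)$, and zero outside it. The neural map is $\U(\theta)=2\pi\int_0^\theta\mu$. The weighting $\omega$ is even and bounded, positive on $(-b',b')$ for some $0<b'\le b$, and zero outside that interval. A view $I$ supplies the input
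\begin{equation}\label{eq:input}
w_I(\theta)=\frac{\omega(\theta)I(\theta)}{\int\omega I},
\end{equation}
with $w_I=0$ if the denominator vanishes. The consensus $\gamma=Re(\Theta)\in\mathbb{R}^2$, with $|\Theta|\le\pi$, follows the gradient flow of the free energy
\begin{equation}\label{eq:G}
\G_I(\gamma)=\frac12|\gamma|^2-\int w_I(\theta)\,\Lambda\big(\gamma\cdot e(\U(\theta))\big)\,d\theta,
\qquad \Lambda(z)=\frac1{2\beta}\ln(1+e^{2\beta z}),
\end{equation}
where $\beta>0$ is the inverse temperature of the spins.

This is the free energy of \cite{SB2026} with one change. There, the weight of a target's visible arc is placed at the target's midpoint. Here each occupied direction stimulates its own neurons, and we call the input \emph{resolved}. The two agree to leading order when every neighbor subtends a small angle. All of our results are for resolved input.

We call a ring \emph{matched} if $\omega/\mu$ is constant on $(-b,b)$. We call it \emph{front-biased} if $\omega/\mu$ is nonincreasing in $|\theta|$ and is not almost everywhere constant. The parameters fitted to flies and to locusts in \cite{SB2026} are front-biased, and several other examples there are matched.

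\subsection{The Langevin model}

The walkers move according to
\begin{equation}\label{eq:SDE}
dX_j=Ve(\Phi_j)\,dt,\qquad d\Phi_j=T_j\,dt+\sqrt{2D_j}\,dW_j .
\end{equation}
Here $V>0$, the $W_j$ are independent Wiener processes, and the turning rates $T_j$ and angular diffusivities $D_j\ge0$ are progressively measurable. We say that the steering \emph{saturates} if there are constants $L,D>0$ such that, at all times and for all $j$,
\begin{equation}\label{eq:sat}
|T_j|+|D_j-D|\le L\,S_j .
\end{equation}
This condition does not restrict the direction of a turn, and it allows memory and hysteresis.

We obtain $T_j$ and $D_j$ from the ring in two ways.
\begin{itemize}
\item \textbf{Deterministic consensus.} As in \cite{SB2026}, $\gamma_j$ is a local minimizer of $\G_{I_j}$, and
\[
T_j=\kappa R_j^{p}\sin(\Theta_j/2),\qquad \sqrt{2D_j}=\sigma(1-R_j)^q\cos(\Theta_j/2),
\]
with $\kappa,\sigma>0$ and $p,q\ge0$. Any progressively measurable choice among the local minimizers is allowed.
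\item \textbf{Noisy consensus.} If white noise is added to the fast gradient flow for $\gamma$, its stationary density is proportional to $e^{-\G_I/\eta}$. We fix the neural noise $\eta\in(0,1]$, write $\langle\cdot\rangle_I$ for the corresponding average, and set
\[
\T(I)=\langle R\sin(\Theta/2)\rangle_I,\qquad T_j=\kappa\,\T(I_j),\qquad D_j=D .
\]
Since $\T$ is bounded, Girsanov's theorem gives a solution of \eqref{eq:SDE} that is unique in law.
\end{itemize}
We refer to $V/D$ as the persistence length and to $V/\kappa$ as the turning radius.

\subsection{The continuum model}\label{sec:cont}

For the noisy consensus, measure length in units of $V/\kappa$ and time in units of $2D/\kappa^2$, and put $\varepsilon=\kappa/D$. Then \eqref{eq:SDE} becomes
\begin{equation}\label{eq:scaled}
dX_j=\frac2\varepsilon e(\Phi_j)\,dt,\qquad d\Phi_j=\frac2\varepsilon\big(\T(I_j)\,dt+dW_j\big).
\end{equation}
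In these units let $\rho$ be $2a$ times the number density, so that its mass is $M=2aN$. Define the view from a point $x$, and the drift produced by an allocentric view $J$, by
\[
J[\rho](x,\varphi)=1-\exp\Big(-\int_0^\infty\rho(x+se(\varphi))\,ds\Big),\qquad
\vv(J)=\frac1\pi\int_{-\pi}^\pi\T\big(J(\Phi+\cdot)\big)\,e^\perp(\Phi)\,d\Phi .
\]
The line integral in the exponent is the \emph{optical depth} of the ray. The continuum model is
\begin{equation}\label{eq:PDE}
\partial_t\rho=\Delta\rho-\nabla\cdot\big(\rho\,\vv(J[\rho])\big).
\end{equation}
A solution is a weakly continuous family of nonnegative densities of mass $M$ that satisfies \eqref{eq:PDE} in distributions. A \emph{droplet} is a positive, integrable, locally Lipschitz function of $|x|$ that is nonincreasing and has zero flux, $\nabla\rho=\rho\,\vv(J[\rho])$.

When $J$ is even, mirror symmetry gives $\vv(J)=\V(J)e(0)$, where
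\begin{equation}\label{eq:V}
\V(J)=\frac2\pi\int_0^\pi\T\big(J(\cdot-\alpha)\big)\sin\alpha\,d\alpha .
\end{equation}

\section{Results}

We measure crowding by the expected number of walkers within distance $r$ of a randomly chosen walker, itself included:
\[
K_t(r)=\frac1N\,\E\,\#\{(j,k):|X_j(t)-X_k(t)|\le r\}.
\]
In a catastrophic swarm $K_t(r)$ becomes proportional to $N$. Our first result rules this out.

\begin{theorem}[Bounded crowding]\label{thm:crowd}
There is an absolute constant $C$ with the following property. For every $N$, every solution of \eqref{eq:SDE} that satisfies \eqref{eq:sat}, every initial distribution, and every $r\ge\max(a,CV/D)$,
\[
\sup_{t\ge0}K_t(r)\le C\Big(K_0(r)+\frac{L}{aV}\,r^2\Big),\qquad
\limsup_{t\to\infty}K_t(r)\le C\Big(1+\frac{L}{aV}\,r^2\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:crowd}. The second bound is what one would find for points scattered at random with a density of order $L/(aV)$, and it holds even if all the walkers start at one point. A disc of radius $\varrho\ge r$ that holds half the walkers contains at least a constant times $N^2r^2/\varrho^2$ pairs within distance $r$. The area occupied by the swarm must therefore grow at least linearly with $N$.

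An upper bound on crowding would also hold for walkers that simply disperse. To show that the ring holds a swarm together, we first justify the continuum model.

\begin{theorem}[Continuum limit]\label{thm:limit}
Fix any ring with noisy consensus. Let $\rho_0>0$ have mass $M$, decay at least exponentially, and have a Lipschitz logarithm. Then \eqref{eq:PDE} has exactly one solution $\rho_t$ starting from $\rho_0$. In \eqref{eq:scaled}, take $a=M/(2N)$, independent initial positions with density $\rho_0/M$, and any initial headings. For every $t_1<\infty$ and every bounded continuous $\psi$,
\[
\lim_{N\to\infty}\ \lim_{\varepsilon\to0}\ \E\sup_{t\le t_1}\Big|\frac MN\sum_j\psi(X_j(t))-\int\psi\rho_t\,dx\Big|=0 .
\]
\end{theorem}

The proof is in Appendix \ref{app:limit}. To describe the steady states, consider a walker at optical depth $\tau$ below the straight edge of an opaque swarm. With angles measured from the inward normal, its view is
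\[
J^\tau(\varphi)=\begin{cases}1,&|\varphi|\le\pi/2,\\ 1-e^{-\tau/|\cos\varphi|},&\pi/2<|\varphi|\le\pi.\end{cases}
\]
Define
\begin{equation}\label{eq:rhostar}
P(\tau)=\int_0^\tau\V(J^s)\,ds,\qquad \rho_*=P(\infty).
\end{equation}

\begin{theorem}[Droplets of constant density]\label{thm:drop}
Fix any ring with noisy consensus. Then $0<\rho_*<\infty$. There is a droplet of every mass $M>0$, and every droplet satisfies the hypotheses on $\rho_0$ in Theorem \ref{thm:limit}. For any choice of droplets $\rho_M$ of mass $M$ there are radii $r_M$ such that, as $M\to\infty$,
\[
\frac{M}{\pi r_M^2}\to\rho_*,\qquad \sup_{r\ge0}\big|\rho_M(r)-P\big(\tau_\infty(r-r_M)\big)\big|\to0 .
\]
Here $\tau_\infty$ solves $\tau_\infty'=-P(\tau_\infty)$ with $\tau_\infty(0)=1$. The edge profile $P(\tau_\infty(z))$ decreases from $\rho_*$ at $z=-\infty$ to $0$ at $z=\infty$.
\end{theorem}

The proof is in Appendix \ref{app:drop}. By Theorem \ref{thm:limit}, walkers sampled from a droplet keep its shape over any fixed time interval, in the limit stated there. In dimensional terms, the number density inside a large droplet is
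\begin{equation}\label{eq:law}
n_*=\rho_*\,\frac{\kappa}{2aV}.
\end{equation}
The area per individual is thus the body width times the turning radius, divided by a number $\rho_*$ that depends only on the ring and its neural noise. Neither the population nor the angular diffusivity appears.

Occlusion is essential here. For $\delta$-function targets, or for targets that do not hide one another, the visual signal is linear in $\rho$. The normalized input \eqref{eq:input} is then unchanged when $\rho$ is multiplied by a constant. Every multiple of a steady state is again a steady state, and no density is selected.

It remains to check \eqref{eq:sat} for neural rings and to see how $\rho_*$ depends on them.

\begin{theorem}[The role of neural geometry]\label{thm:ring}
The constants below depend on $\mu$, $\omega$ and $\beta$, and in (b) also on $\kappa,\sigma,p,q$. They do not depend on $N$, $a$ or $\eta$.
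\begin{enumerate}
\item[(a)] Every ring with noisy consensus satisfies \eqref{eq:sat} with $L=C\kappa/\eta$.
\item[(b)] Every front-biased ring with deterministic consensus satisfies \eqref{eq:sat} for some $L,D>0$.
\item[(c)] If the ring is front-biased, or matched with $\beta<4$, then the noisy consensus satisfies \eqref{eq:sat} with $L=C\kappa$, and $0<c\le\rho_*\le C$ for all $\eta\in(0,1]$.
\item[(d)] If the ring is matched with $\beta>4$, then $c\ln(1/\eta)\le\rho_*\le C\ln(1/\eta)$ for all sufficiently small $\eta$, with $c>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:ring}. In case (c), the density \eqref{eq:law} has the same order as the density $L/(aV)$ in Theorem \ref{thm:crowd}. In case (d), a uniform view leaves the ring with a whole circle of minimizers. A faint trace of sky is then enough to orient the consensus, so walkers keep steering inward down to an optical depth of order $\ln(1/\eta)$.

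\section{Conclusions}

We have shown that walkers who are only attracted to one another can maintain a density that does not grow with their number. Finite size supplies the occlusion, occlusion limits the total attraction, and angular noise resists compression. In the continuum limit the density is an explicit integral of the individual response. The choice between a matched and a front-biased weighting, which changes the bifurcation diagram of a single walker in \cite{SB2026}, has a larger effect on a group. For $\beta>4$ it decides whether the density stays bounded as neural noise is removed.

These results suggest two experimental tests. For a given ring, \eqref{eq:law} predicts that the density is inversely proportional to the apparent body width, which can be varied in robots or in virtual reality. Also, \eqref{eq:V} and \eqref{eq:rhostar} use only the turning response to rotations of the views $J^\tau$. The predicted density and edge profile can therefore be computed from measurements on a single animal.

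Several questions remain open. Our upper bound on crowding holds for finite $N$ and for all time, but we prove cohesion only in the iterated limit of Theorem \ref{thm:limit}. We have not shown that droplets are unique or stable. Placing each target's weight at its midpoint adds short-range interactions that need not satisfy \eqref{eq:sat}, and so does explicit alignment. Finally, large droplets are opaque, so this mechanism does not account for the intermediate opacity reported for starling flocks \cite{Pea2014}.

\appendix

\section{Properties of the Neural Ring}\label{app:ring}

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. In this appendix they do not depend on $\eta$. We write $w_1$ and $\G_1$ for the input and free energy of the uniform view $I\equiv1$. Since $\Lambda'(z)=\frac12(1+\tanh\beta z)$ lies in $(0,1)$ and $\Lambda''>0$, we have
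\begin{equation}\label{eq:basic}
|\nabla\G_I-\gamma|\le1,\qquad \nabla^2\G_I\le \mathrm{Id},\qquad |\nabla\G_I-\nabla\G_{I'}|\le\|w_I-w_{I'}\|_1 .
\end{equation}

\subsection{Continuity and attraction}

\begin{lemma}\label{lem:ring}
\begin{enumerate}
\item[(a)] We have $\langle|\gamma|^2\rangle_I\le4$, and hence $|\T|\le2$ and $|\vv|\le4$. The function $\T$ changes sign when the view is reflected. It is weak-$*$ continuous at every view with $\int\omega I>0$.
\item[(b)] We have $|\T(I)-\T(I')|\le4\eta^{-1}\|w_I-w_{I'}\|_1$ and $\|w_I-w_1\|_1\le CS(I)$.
\item[(c)] Let $J$ be a positive, even view that is nonincreasing in $|\varphi|$. Then the integrand in \eqref{eq:V} is nonnegative, and
\[
\V(J)\ge c\,\frac{\int J\cos\varphi\,d\varphi}{\int J\,d\varphi}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integration by parts gives $\langle\gamma\cdot\nabla\G_I\rangle_I=2\eta$. By \eqref{eq:basic}, $\langle|\gamma|^2\rangle_I\le2+\langle|\gamma|^2\rangle_I^{1/2}$, which is the first claim. Reflecting the view reflects $\G_I$ in the horizontal axis. If views converge weak-$*$ to $I$ and $\int\omega I>0$, their free energies converge pointwise, and dominated convergence applies to the averages.

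(b) Interpolate linearly between the two inputs. The derivative of the average is $\eta^{-1}$ times the covariance of $R\sin(\Theta/2)$ with $\int(w_{I'}-w_I)\,[\Lambda(\gamma\cdot e(\U))-\Lambda(0)]\,d\theta$. These two functions are bounded by $|\gamma|$ and $|\gamma|\,\|w_I-w_{I'}\|_1$, and the moment bound in (a) holds along the interpolation. For the second claim, $\|w_I-w_1\|_1\le2\int\omega(1-I)/\int\omega$.

(c) Let $I=J(\cdot-\alpha)$ with $0<\alpha<\pi$. Then $w_I(\theta)\ge w_I(-\theta)$ for $0<\theta<\pi$. If $\gamma$ lies in the upper half-plane and $\bar\gamma$ is its reflection, then
\[
\G_I(\bar\gamma)-\G_I(\gamma)=\int_0^\pi[w_I(\theta)-w_I(-\theta)]\,[\Lambda(\gamma\cdot e(\U))-\Lambda(\bar\gamma\cdot e(\U))]\,d\theta\ge0 .
\]
Consequently $\langle g\rangle_I\ge0$ whenever $g$ is odd under reflection and nonnegative in the upper half-plane. We use this twice. First, $\T(I)\ge\frac12\langle R\sin\Theta\rangle_I$. Second, the function $s(\theta)=\langle\Lambda'(\gamma\cdot e(\U(\theta)))\rangle_I$ satisfies $s(\theta)\ge s(-\theta)$ for $\theta>0$. Chebyshev's inequality also gives $s\ge\frac12\Lambda'(-3)$. Since $\langle\nabla\G_I\rangle_I=0$,
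\[
\langle R\sin\Theta\rangle_I=\int_0^\pi[w_I(\theta)s(\theta)-w_I(-\theta)s(-\theta)]\sin\U\,d\theta\ \ge\ c\int_{-\pi}^\pi w_I\sin\U\,d\theta\ \ge\ 0 .
\]
As $\int\omega I\le C\int J$, we obtain $\T(I)\ge c\int\omega(\theta)\sin\U(\theta)\,J(\theta-\alpha)\,d\theta/\int J$. Finally,
\[
\int_0^\pi\sin\alpha\int\omega(\theta)\sin\U(\theta)\,J(\theta-\alpha)\,d\theta\,d\alpha
=\frac12\int\omega\sin\U\sin\theta\,d\theta\int J\cos\varphi\,d\varphi ,
\]
and the first integral on the right is positive.
\end{proof}

\subsection{The uniform view}

\begin{lemma}\label{lem:uniform}
For a front-biased ring, $\G_1$ has a nondegenerate global minimizer $\gamma_0=(R_0,0)$ with $0<R_0<1$, and its Hessian has a negative eigenvalue at every other critical point. For a matched ring, $\G_1$ is radial. If $\beta<4$, its only critical point is the nondegenerate minimizer $\gamma_0=0$. If $\beta>4$, its minimizers form a circle $R=R_0>0$.
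\end{lemma}

\begin{proof}
Let $\tilde w$ be the density of $w_1$ in the neural angle $\vartheta=\U(\theta)$, so that $\tilde w(\U(\theta))$ is proportional to $\omega(\theta)/\mu(\theta)$. Along $\Theta=0$,
\begin{equation}\label{eq:radial}
\partial_R\G_1=R-\frac12\int\tilde w\cos\vartheta\,d\vartheta-\frac12\int\tilde w\,|\cos\vartheta|\tanh(\beta R|\cos\vartheta|)\,d\vartheta .
\end{equation}
This is strictly convex in $R\ge0$ and positive for $R\ge1$. For a matched ring $\tilde w=1/2\pi$, so $\G_1$ is radial, and \eqref{eq:radial} vanishes at $R=0$ with slope $1-\beta/4$. Both claims about matched rings follow.

For a front-biased ring, write $\tilde w=\int\mathbf 1_{[-\alpha,\alpha]}\,dm(\alpha)$, where $m$ is a positive measure on $(0,\pi]$ that charges $(0,\pi)$. Then $\int\tilde w\cos\vartheta>0$, so \eqref{eq:radial} is negative at $R=0$. It therefore has exactly one zero $R_0$, with positive slope. Moreover,
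\[
\partial_\Theta\G_1=\int\big[\Lambda(R\cos(\alpha-\Theta))-\Lambda(R\cos(\alpha+\Theta))\big]\,dm(\alpha).
\]
For $R>0$ this is positive on $0<\Theta<\pi$, so all critical points lie on the horizontal axis. Its $\Theta$-derivative is $2R\int\sin\alpha\,\Lambda'(R\cos\alpha)\,dm>0$ at $\Theta=0$, and is $-2R\int\sin\alpha\,\Lambda'(-R\cos\alpha)\,dm<0$ at $\Theta=\pi$. The Hessian is diagonal on the axis by symmetry, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ring}}

Put $\delta=\|w_I-w_1\|_1\le CS(I)$.

(a) Mirror symmetry gives $\T(1)=0$, so this is Lemma \ref{lem:ring}(b). Since $S(J^\tau)\le e^{-\tau}$, we also have $\V(J^\tau)\le C\min(1,e^{-\tau}/\eta)$. Together with Lemma \ref{lem:ring}(c), this shows that for every ring
\begin{equation}\label{eq:rhobounds}
\V(J^\tau)>0\quad\text{for }\tau>0,\qquad c\le\rho_*\le C\big(1+\ln(1/\eta)\big).
\end{equation}

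(b) The first and second derivatives of $\G_I-\G_1$ are $O(\delta)$, and all critical points lie in the closed unit disc. As $\delta\to0$, local minimizers of $\G_I$ can therefore accumulate only at a critical point of $\G_1$ with positive semidefinite Hessian. By Lemma \ref{lem:uniform} that point is $\gamma_0$. Nondegeneracy then gives $|\gamma-\gamma_0|\le C\delta$ for every local minimizer when $\delta$ is small, and boundedness extends this to all $\delta$. The turning rate and the diffusivity are bounded functions of $\gamma$ that are smooth near $\gamma_0$. Their values at $\gamma_0$ are $0$ and $D=\frac12\sigma^2(1-R_0)^{2q}>0$. This gives \eqref{eq:sat}.

(c) It suffices to prove $|\T(I)|\le C\delta$, since then $\V(J^\tau)\le Ce^{-\tau}$. By Lemma \ref{lem:uniform} and \eqref{eq:basic},
\[
c_0|\gamma-\gamma_0|^2\le\G_1(\gamma)-\G_1(\gamma_0)\le\tfrac12|\gamma-\gamma_0|^2
\]
for some $c_0>0$. Because $\gamma_0$ lies on the nonnegative horizontal axis, we also have $|R\sin(\Theta/2)|\le|\gamma-\gamma_0|$. Add constants so that $\G_1$ and $\G_I$ both vanish at $\gamma_0$.

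Suppose that $\delta^2\le\eta$, and substitute $\gamma=\gamma_0+\sqrt\eta\,z$. The weight $e^{-\G_1/\eta}$ lies between two fixed Gaussians in $z$, and $R\sin(\Theta/2)$ integrates to zero against it. Passing to $\G_I$ multiplies the weight by $e^{E}$, where $|E|\le\delta|z|/\sqrt\eta\le|z|$. The denominator of $\T(I)$ is then at least $c$, and its numerator is at most $\delta\int|z|^2e^{|z|-c_0|z|^2}dz$ in absolute value.

Suppose instead that $\delta^2>\eta$. We have $\G_I\ge\frac12c_0|\gamma-\gamma_0|^2$ wherever $|\gamma-\gamma_0|\ge2\delta/c_0$. Also $\int e^{-\G_I/\eta}d\gamma\ge2\pi\eta$, because $\min\G_I\le0$ and $\nabla^2\G_I\le\mathrm{Id}$. Hence $|\T(I)|\le\langle|\gamma-\gamma_0|\rangle_I\le2\delta/c_0+C\sqrt\eta\le C\delta$.

(d) The upper bound is in \eqref{eq:rhobounds}. For the lower bound, let $I=J^\tau(\cdot-\alpha)$, where the outward bearing $\theta_o=\alpha-\pi$ lies in $[-2b/3,-b/3]$. Put $h=1-I$ and $\zeta=\int\mu h$. Then $h(\theta)=e^{-\tau/\cos(\theta-\theta_o)}$ within $\pi/2$ of $\theta_o$, and $h=0$ elsewhere. Since $\mu$ is bounded below near $\theta_o$, we have $e^{-2\tau}\le\zeta\le e^{-\tau}$ for large $\tau$, and the probability density $\mu h/\zeta$ concentrates at $\theta_o$. The ring is matched, so
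\[
\G_I(\gamma)=(\text{a function of }R)+\frac{\zeta}{1-\zeta}\int\frac{\mu h}{\zeta}\,\Lambda\big(R\cos(\Theta-\U(\theta))\big)\,d\theta .
\]

Take any sequence along which $\eta\to0$, $\tau\to\infty$, $\tau\le\frac13\ln(1/\eta)$ and $\theta_o\to\theta_*$. Since $\G_I\to\G_1$ with the control \eqref{eq:basic}, the Gibbs distribution of $R$ concentrates at $R_0$. The last integral converges locally uniformly to $\Lambda(R\cos(\Theta-\U(\theta_*)))$, and $\zeta/\eta\ge\eta^{-1/3}\to\infty$. By Laplace's principle, the conditional distribution of $\Theta$ given $R$ concentrates at $\U(\theta_*)+\pi\in(0,\pi)$, uniformly for $R$ near $R_0$. With the moment bound of Lemma \ref{lem:ring}(a), this gives $\T(I)\to R_0\cos(\U(\theta_*)/2)>0$.

The sequence was arbitrary. There is therefore a $\tau_0$ such that $\T(I)\ge c$ for all small $\eta$, all these $\alpha$, and all $\tau_0\le\tau\le\frac13\ln(1/\eta)$. The rest of the integrand in \eqref{eq:V} is nonnegative, so $\rho_*\ge c\ln(1/\eta)$. \qed

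\section{The Bound on Crowding}\label{app:crowd}

Constants in this appendix are absolute. We split the smoothed density into a part caused by steering, which has bounded mean oscillation along every path, and a remainder that is controlled in $L^2$. The first estimate is a parabolic version of Adams's bound for Riesz potentials of measures with a growth condition \cite{Ada1975}.

\subsection{Counting the walkers that see the sky}

\begin{lemma}\label{lem:sky}
In every configuration, every disc $\mathcal B$ of radius $\varrho$ satisfies $\sum_{X_j\in\mathcal B}S_j\le1+2\varrho/a$. Moreover, if walker $k$ is moved and the views change from $J_j$ to $J_j'$, then $\sum_{j\ne k}\|J_j-J_j'\|_1\le8\pi$.
\end{lemma}

\begin{proof}
Fix $\varphi$. If the transverse coordinates $X_j\cdot e^\perp(\varphi)$ of two walkers differ by at most $a$, then the ray from the rear one meets the front one. The walkers with $J_j(\varphi)=0$ therefore have transverse coordinates more than $a$ apart, and at most $1+2\varrho/a$ of them lie in $\mathcal B$. Averaging over $\varphi$ gives the first claim.

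Now remove walker $k$. The walkers whose view changes at $\varphi$ are unobstructed afterward, and their transverse coordinates lie within $a$ of that of $X_k$. There are at most two of them. Removal thus changes the views by at most $4\pi$ in total, and so does reinsertion.
\end{proof}

\subsection{An interpolation inequality}

Let $\mathsf Mf(x)$ and $f^\#(x)$ be the suprema, over discs $\mathcal B\ni x$, of the means over $\mathcal B$ of $|f|$ and of $|f-f_{\mathcal B}|$, where $f_{\mathcal B}$ is the mean of $f$. We use the Hardy--Littlewood inequalities $|\{\mathsf Mf>\lambda\}|\le C\|f\|_1/\lambda$ and $\|\mathsf Mf\|_2\le C\|f\|_2$. We also use the Fefferman--Stein inequality $\|f\|_2\le C\|f^\#\|_2$, valid for $f\in L^2(\mathbb R^2)$ \cite{FS1972}.

\begin{lemma}\label{lem:interp}
If $f\in L^1\cap L^2$ and $f=\phi+g$ with $\phi^\#\le B$ everywhere, then $\|f\|_2^2\le C(B\|f\|_1+\|g\|_2^2)$.
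\end{lemma}

\begin{proof}
We have $f^\#\le2\mathsf Mf$ and $f^\#\le B+2\mathsf Mg$. Treating the cases $f^\#\le2B$ and $f^\#>2B$ separately gives $(f^\#)^2\le4\min(B,\mathsf Mf)^2+16(\mathsf Mg)^2$. Now integrate, using
\[
\int\min(B,\mathsf Mf)^2dx=\int_0^B2\lambda\,|\{\mathsf Mf>\lambda\}|\,d\lambda\le CB\|f\|_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:crowd}}

Choose units in which $V=D=2$, and let $r\ge\max(1,a)$. Let $H_u(z)=(4\pi u)^{-1}e^{-|z|^2/4u}$ be the heat kernel. It satisfies $|\nabla^kH_u|\le C_ku^{-k/2}H_{2u}$. For a random function $g$ write $[g]=(\E\|g\|_2^2)^{1/2}$, and set
\[
\nu_t=\sum_j\delta_{X_j(t)},\qquad f_t=H_{r^2}*\nu_t,\qquad m(t)=[f_t].
\]
Then $\|f_t\|_1=N$ and $\|f_t\|_2^2=\sum_{j,k}H_{2r^2}(X_j-X_k)$. In particular $m(t)\le N/r$, and
\begin{equation}\label{eq:mK}
cNK_t(r)\le r^2m(t)^2\le CNK_t(r).
\end{equation}
The lower bound is immediate. For the upper bound, tile the plane by squares of side $r/2$ and apply $2nn'\le n^2+n'^2$ to their occupation numbers. Since heat flow contracts $L^2$, we also have $[H_{2u}*\nu_s]\le m(s)$ for $u\ge r^2$.

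\emph{Step 1: a Duhamel formula.} We remove the headings by the standard device of a perturbed test function. With $e=e(\Phi)$, define the differential operators
\[
Q=(e\cdot\nabla)^2-\tfrac12\Delta,\qquad A_\Phi=1+e\cdot\nabla+\tfrac14Q .
\]
Since $\partial_\Phi^2e=-e$ and $\partial_\Phi^2Q=-4Q$, on functions of position we have
\[
(2e\cdot\nabla+2\partial_\Phi^2-\Delta)A_\Phi=\tfrac12(e\cdot\nabla)Q-(e\cdot\nabla)\Delta-\tfrac14Q\Delta=:B_\Phi .
\]
The operator $B_\Phi$ contains only derivatives of orders three and four. The operators $A_\Phi-1$, $\partial_\Phi A_\Phi$ and $\partial^2_\Phi A_\Phi$ contain only orders one and two.

Fix $t$ and $x$, and put $u=r^2+t-s$. It\^o's formula for $s\mapsto\sum_j(A_{\Phi_j(s)}H_u)(X_j(s)-x)$ gives $f_t=\phi+g_0+g_1+g_2+g_3$, where
\begin{align*}
\phi(x)&=\int_0^t\sum_j\big(\big[T_j\,\partial_\Phi A_{\Phi_j}+(D_j-2)\,\partial_\Phi^2A_{\Phi_j}\big]H_u\big)(X_j-x)\,ds,\\
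g_0(x)&=\sum_j(A_{\Phi_j(0)}H_{r^2+t})(X_j(0)-x),\\
g_1(x)&=\sum_j\big((1-A_{\Phi_j(t)})H_{r^2}\big)(X_j(t)-x),\\
g_2(x)&=\int_0^t\sum_j(B_{\Phi_j}H_u)(X_j-x)\,ds,\\
g_3(x)&=\sum_j\int_0^t\sqrt{2D_j}\,(\partial_\Phi A_{\Phi_j}H_u)(X_j-x)\,dW_j .
\end{align*}

\emph{Step 2: the remainder.} As $u\ge1$, the kernel bounds and Minkowski's inequality give
\[
[g_0]\le C\min\big(m(0),N/\sqrt t\,\big),\qquad [g_1]\le\frac Cr\,m(t),\qquad [g_2]\le C\int_0^tu^{-3/2}m(s)\,ds .
\]
By It\^o's isometry, together with $D_j\le2+L$ and $r^2\ge a$,
\[
[g_3]^2\le C(1+L)N\int_{r^2}^\infty u^{-2}du\le CN\Big(\frac1{r^2}+\frac La\Big).
\]

\emph{Step 3: the steering term.} Let $\chi_s=\sum_jS_j(s)\delta_{X_j(s)}$. By Lemma \ref{lem:sky}, $\chi_s$ gives mass at most $3\varrho/a$ to every disc of radius $\varrho\ge a$. Summing over annuli gives $H_{2u}*\chi_s\le C/(a\sqrt u)$ for $u\ge a^2$. By \eqref{eq:sat}, the integrand defining $\phi$ is bounded by $CLu^{-1/2}H_{2u}*\chi_s$, and its gradient is bounded by $CLu^{-1}H_{2u}*\chi_s$.

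Let $\mathcal B$ be a disc of any radius $\varrho$, and split the integral at $u=\varrho^2$. The part with $u\ge\varrho^2$ has gradient at most
\[
\frac{CL}a\int_{\varrho^2}^\infty u^{-3/2}du\le\frac{CL}{a\varrho},
\]
so it oscillates by at most $CL/a$ on $\mathcal B$. The part with $u<\varrho^2$ is present only if $\varrho>r\ge a$. In that case $\int_{\mathcal B}H_{2u}*\chi_s=\int H_{2u}(z)\chi_s(\mathcal B-z)\,dz\le3\varrho/a$. The mean over $\mathcal B$ of the absolute value of this part is therefore at most
\[
\frac{CL}{\varrho^2}\cdot\frac\varrho a\int_0^{\varrho^2}u^{-1/2}du\le\frac{CL}a .
\]
Thus $\phi^\#\le CL/a$ along every path and for every $t$.

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:interp} and take expectations:
\[
m(t)\le C\sqrt{N\Big(\frac1{r^2}+\frac La\Big)}+C\min\Big(m(0),\frac N{\sqrt t}\Big)+\frac Cr\,m(t)+C\int_0^t\frac{m(s)\,ds}{(r^2+t-s)^{3/2}} .
\]
The function $m$ is bounded, and the last kernel has integral at most $2/r$. If $r$ exceeds an absolute constant, the last two terms can be absorbed after taking either $\sup_t$ or $\limsup_{t\to\infty}$. In the second case the initial term disappears. By \eqref{eq:mK} and $K_0(r)\ge1$, these are the two claims. \qed

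\section{The Continuum Limit}\label{app:limit}

We prove Theorem \ref{thm:limit}. Constants may depend on the ring, $\eta$, $\rho_0$ and $t_1$.

\subsection{Weak steering}

Fix $N$. We show that, as $\varepsilon\to0$, the positions converge in law to the solution of
\begin{equation}\label{eq:over}
dX_j=\vv(J_j)\,dt+\sqrt2\,dB_j ,
\end{equation}
where the $B_j$ are independent planar Brownian motions. This solution is unique in law by Girsanov's theorem.

The points $Y_j=X_j+\varepsilon e(\Phi_j)$ satisfy
\[
dY_j=2e^\perp(\Phi_j)\big(\T(I_j)\,dt+dW_j\big).
\]
The coefficients are bounded, so the positions are tight. Call \eqref{eq:scaled} with $\T=0$ the free system. The true law on $[0,t_1]$ has a density with respect to the free law whose second moment is at most $e^{4Nt_1}$, uniformly in $\varepsilon$. Convergence in probability therefore passes from the free system to the true one.

In the free system the headings mix in a time of order $\varepsilon^2$. The mean of $4e^\perp\otimes e^\perp$ over the circle is $2\,\mathrm{Id}$, so the martingale central limit theorem shows that the free displacements converge to $\sqrt2B_j$. During a time $\varepsilon$ the headings equilibrate while the displacements tend to zero. At two distinct positive times, the headings are thus asymptotically uniform and independent of each other and of the positions.

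Let $g(X,\Phi_j)$ be bounded and almost everywhere continuous, with zero mean in $\Phi_j$. By the last observation, the second moment of $\int_0^tg\,ds$ tends to zero in the free system. The integral therefore tends to zero in probability in the true system. We apply this to
\[
g=4e^\perp\otimes e^\perp-2\,\mathrm{Id}\qquad\text{and}\qquad g=2\T(I_j)e^\perp(\Phi_j)-\vv(J_j).
\]
The second function is continuous except where two centers are exactly $a$ apart, or where the edge of a disc has bearing exactly $\pm b'$. These conditions define a null set. Every limit law of the positions is absolutely continuous with respect to the Brownian law, by the bound on the densities. Hence every limit solves the martingale problem for \eqref{eq:over}.

\subsection{Uniqueness}

We use the following linear theory. Suppose that a weakly continuous family of finite measures solves $\partial_t\rho=\Delta\rho-\nabla\cdot(\mathbf b\rho)$, with $\mathbf b$ bounded and measurable. Then
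\begin{equation}\label{eq:duh}
\rho_t=H_t*\rho_0-\int_0^t\nabla H_{t-s}*(\mathbf b\rho_s)\,ds ,
\end{equation}
and this equation determines $\rho$. By Aronson's theorem \cite{Aro1968}, the fundamental solution is continuous for $t>0$ and lies between $cH_{ct}$ and $CH_{Ct}$ for $t\le t_1$. Since $\ln\rho_0$ is Lipschitz, $\rho$ is continuous for $t>0$ and
\begin{equation}\label{eq:comp}
c\rho_0\le\rho_t\le C\rho_0 .
\end{equation}

Let $\rho$ and $\tilde\rho$ solve \eqref{eq:PDE} with initial value $\rho_0$. The function $d(t)=\sup_x|\rho_t-\tilde\rho_t|/\rho_0$ is bounded by \eqref{eq:comp}. The logarithms of corresponding optical depths differ by at most $Cd(t)$. So do the logarithms of the views, because $\ln(1-e^{-y})$ is $1$-Lipschitz as a function of $\ln y$. The inputs \eqref{eq:input} then differ by at most $Cd(t)$ in $L^1$, and the drifts differ by at most $Cd(t)$ by Lemma \ref{lem:ring}(b). As $|\nabla H_t|*\rho_0\le Ct^{-1/2}\rho_0$, equation \eqref{eq:duh} gives $d(t)\le C\int_0^t(t-s)^{-1/2}d(s)\,ds$. Hence $d=0$.

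\subsection{Many walkers}

The difficulty is that a view depends on the arrangement of the walkers at the vanishing scale $a$. We handle this with an entropy comparison of the kind used for hydrodynamic limits \cite{GPV1988}, which Lemma \ref{lem:sky} makes possible.

Let $X$ solve \eqref{eq:over}, and put $\rho_t^N=\frac MN\sum_j\delta_{X_j(t)}$. The norm $\|J\|_*=\sum_{n\in\mathbb Z}2^{-|n|}|\int Je^{in\varphi}d\varphi|\le3\|J\|_1$ metrizes weak-$*$ convergence of views. For $0<h<t$ set
\[
F=\frac1N\sum_j\big\|J_j(t)-J[H_h*\rho^N_{t-h}](X_j(t),\cdot)\big\|_* .
\]
We claim that
\begin{equation}\label{eq:replace}
\limsup_{N\to\infty}\E F\le C\sqrt h .
\end{equation}

Condition on the positions at time $t-h$. First switch off the drift during $[t-h,t]$, so that the positions at time $t$ are independent Gaussians, and write $\E_0$ for this expectation. Given $X_j(t)=x$, walker $k$ blocks the direction $\varphi$ with probability
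\[
2a\int_0^\infty H_h\big(x+se(\varphi)-X_k(t-h)\big)\,ds+O_h(a^2)=O_h(a).
\]
It blocks two directions separated by an angle $\alpha\in(0,\pi]$ with probability $O_h(a^2/\alpha)$. Take products over $k\neq j$ and recall that $2a=M/N$. We find that $J_j(\varphi)$ has mean $J[H_h*\rho^N_{t-h}](x,\varphi)+O_h(1/N)$, and that its values in two such directions have covariance $O_h(\min(1,1/(N\alpha)))$. Each Fourier coefficient therefore has variance $O_h(\ln N/N)$. Thus $\E_0F\to0$, uniformly in the conditioning.

By Lemma \ref{lem:sky}, changing one of the positions at time $t$ changes $F$ by at most $C/N$. The bounded differences inequality \cite{McD1989} then gives $\E_0e^{\xi(F-\E_0F)}\le e^{C\xi^2/N}$ for all $\xi$. Since $|\vv|\le4$, the true conditional law has relative entropy at most $4Nh$ with respect to the driftless one. By the variational formula for entropy, the true conditional mean of $F$ is at most
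\[
\E_0F+\frac{4Nh}\xi+\frac{C\xi}N .
\]
Choosing $\xi=N\sqrt h$ proves \eqref{eq:replace}.

Each path in \eqref{eq:over} is a Brownian path plus a $4$-Lipschitz path, so the processes $\rho^N$ are tight. Pass to a subsequence and, by Skorokhod's representation, assume that $\rho^N\to\rho$ almost surely. For a smooth test function $\psi(t,x)$ with compact support in $(0,t_1)\times\mathbb R^2$, It\^o's formula gives
\begin{equation}\label{eq:weak}
\int\Big[\int(\partial_t\psi+\Delta\psi)\,d\rho^N_t+\frac MN\sum_j\vv(J_j)\cdot\nabla\psi(t,X_j)\Big]dt\to0\quad\text{in }L^2 .
\end{equation}
In the limit, $|\iint(\partial_t\psi+\Delta\psi)\,d\rho_t\,dt|\le4\iint|\nabla\psi|\,d\rho_t\,dt$. By duality, $\rho$ solves a linear equation with a drift bounded by $4$, and its initial value is $\rho_0$. It is therefore continuous for $t>0$ and satisfies \eqref{eq:comp}.

Fix $t>0$. As $N\to\infty$, $J[H_h*\rho^N_{t-h}]\to J[H_h*\rho_{t-h}]$ uniformly, because the integrals of $H_h$ along rays form a bounded, uniformly Lipschitz family of test functions. As $h\to0$, $J[H_h*\rho_{t-h}]\to J[\rho_t]$ uniformly, by continuity and the exponential bound from \eqref{eq:comp}. With \eqref{eq:replace}, this gives
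\[
\frac1N\sum_j\big\|J_j(t)-J[\rho_t](X_j(t),\cdot)\big\|_*\to0\quad\text{in probability.}
\]
For $x$ in a compact set, the views $J[\rho_t](x,\cdot)$ form a compact family of positive functions. By Lemma \ref{lem:ring}(a), $\vv$ is weak-$*$ continuous at each of them. We may therefore replace $\vv(J_j)$ by $\vv(J[\rho_t](X_j,\cdot))$ in \eqref{eq:weak} and pass to the limit. So $\rho$ solves \eqref{eq:PDE}, which proves existence. By uniqueness the whole sequence converges. \qed

\section{Droplets}\label{app:drop}

We prove Theorem \ref{thm:drop}. The bounds $0<\rho_*<\infty$ are in \eqref{eq:rhobounds}. Constants may depend on the ring and on $\eta$, but not on $M$.

\subsection{The inward drift}

Let $\rho(r)$ be any bounded, positive, nonincreasing radial density of finite mass. Put
\[
\tau(r)=\int_r^\infty\rho(s)\,ds,\qquad y(r)=\frac{\rho(r)}{\tau(r)} .
\]
Let $J_r$ be the view at radius $r$, with $\varphi$ measured from the inward direction, and let $v(r)=\V(J_r)$ be the inward drift. The optical depth in the direction $\varphi$ is
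\[
d(\varphi)=\int_0^\infty\rho\big(\sqrt{r^2+s^2-2rs\cos\varphi}\,\big)\,ds .
\]
It is even and nonincreasing in $|\varphi|$, with $d(\pi)=\tau$.

\begin{lemma}\label{lem:drift}
There is a constant $c_1\in(0,1]$ such that
\[
c_1e^{-2\tau}\frac{ry}{2+ry}\le v\le\min(4,Ce^{-\tau}).
\]
\end{lemma}

\begin{proof}
The upper bound follows from $S(J_r)\le e^{-\tau}$ and Lemma \ref{lem:ring}. For the lower bound, let $0\le\varphi\le\pi/3$. The outward depth $d_o=d(\pi-\varphi)$ is at most $\tau/\cos\varphi\le2\tau$. The inward ray crosses the disc of radius $r$ along a chord of length $2r\cos\varphi\ge r$, and then it continues as a rotated or reflected copy of the outward ray. Hence $d(\varphi)=d_o+d_c$ with $d_c\ge r\rho$. Since $(1-e^{-z})/z$ is decreasing,
\[
\frac{J_r(\varphi)-J_r(\pi-\varphi)}{J_r(\varphi)}=\frac{e^{-d_o}(1-e^{-d_c})}{1-e^{-d_o-d_c}}\ge\frac{e^{-d_o}d_c}{d_o+d_c}\ge e^{-2\tau}\frac{ry}{2+ry}.
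\]
Now $\int_0^\pi J_r\cos\varphi\,d\varphi\ge\frac12\int_0^{\pi/3}[J_r(\varphi)-J_r(\pi-\varphi)]\,d\varphi$ and $\int_0^\pi J_r\le3\int_0^{\pi/3}J_r$. Lemma \ref{lem:ring}(c) completes the proof.
\end{proof}

\subsection{Existence}

Put $\delta=c_1e^{-2}/2$ and $r_0=\max(2/\delta,M/2\pi)$. Let $\mathcal K$ be the set of Lipschitz radial densities of mass $M$ that satisfy
\[
\delta\,\mathbf 1_{\{r>r_0\}}\,\rho\le-\rho'\le4\rho\qquad\text{almost everywhere.}
\]
This set is nonempty and convex. Its members are positive, uniformly bounded and uniformly Lipschitz, and they have a common exponential bound. So $\mathcal K$ is compact in the uniform norm.

Send $\rho\in\mathcal K$ to the multiple of $\exp(-\int_0^rv)$ that has mass $M$. For $r>r_0$ we have $\tau\le M/(2\pi r)\le1$ and $\tau\le\rho/\delta$, so $ry\ge2$. Lemma \ref{lem:drift} gives $v\ge\delta$ there, and $0\le v\le4$ everywhere. The map therefore sends $\mathcal K$ into itself. It is continuous by Lemma \ref{lem:ring}(a) and dominated convergence. Schauder's theorem gives a fixed point. This satisfies $\rho'=-v\rho$, so it is a droplet.

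\subsection{The edge is thin}

Let $\rho$ be any droplet. Fix $\bar\tau>0$ and put $k=c_1e^{-2\bar\tau}$. We claim that
\begin{equation}\label{eq:thin}
y(r)>k/4\qquad\text{whenever }r\ge8/k\text{ and }\tau(r)\le\bar\tau .
\end{equation}
From $\rho'=-v\rho$ and $\tau'=-\rho$ we get $y'=y(y-v)$. If \eqref{eq:thin} fails at a radius $r$, then $2+ry\le kr/2$, so $v\ge2y$ by Lemma \ref{lem:drift} and $y'\le-y^2$. A failure at $r_1$ therefore persists for all larger $r$, and $(1/y)'\ge1$ there. Integrating $\tau'=-y\tau$ gives
\[
\tau(r)\ge\frac{\tau(r_1)}{1+y(r_1)(r-r_1)} .
\]
This contradicts $r\tau(r)\le\int_r^\infty s\rho(s)\,ds\to0$, which proves \eqref{eq:thin}.

It follows that $\tau$ decays at rate at least $k/4$ in this region. Since $\rho=\int_r^\infty v\rho\,ds\le4\tau$ and $|(\ln\rho)'|\le4$, every droplet satisfies the hypotheses of Theorem \ref{thm:limit}.

\subsection{Large mass}

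Let $r(s)$ be the radius at which $\tau=s$. Changing variables in $\rho=\int_r^\infty v\rho$ gives
\begin{equation}\label{eq:balance}
\rho(r)=\int_0^{\tau(r)}v(r(s))\,ds,\qquad 0\le v(r(s))\le Ce^{-s}.
\end{equation}
In particular $\rho\le C$, independently of $M$.

Fix $\bar\tau>0$, and let $\bar r$ be the least radius with $\bar r\ge8/k$ and $\tau(\bar r)\le\bar\tau$. By \eqref{eq:thin}, the mass outside $\bar r$ is
\begin{equation}\label{eq:outer}
2\pi\Big(\bar r\tau(\bar r)+\int_{\bar r}^\infty\tau\,dr\Big)\le2\pi\bar\tau(\bar r+4/k).
\end{equation}
The mass inside is at most $C\bar r^2$. Hence $\bar r\to\infty$ as $M\to\infty$. For large $M$ it follows that $r(\bar\tau)$ exists and equals $\bar r$.

We next show that the view at $\bar r$ converges to $J^{\bar\tau}$. Let $0\le\varphi<\pi/2$. By \eqref{eq:thin}, $\rho(\bar r)\ge k\bar\tau/4$, so the inward depth satisfies $d(\varphi)\ge2\bar r\rho(\bar r)\cos\varphi\to\infty$. The outward depth is
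\[
d(\pi-\varphi)=\int_{\bar r}^\infty\frac{\rho(s)\,ds}{\sqrt{1-(\bar r/s)^2\sin^2\varphi}} .
\]
The measure $\rho(s)\,ds$ on $s>\bar r$ has mass $\bar\tau$. By \eqref{eq:thin} its tail is exponentially small in $s-\bar r$, uniformly in $M$. Since $\bar r\to\infty$, we get $d(\pi-\varphi)\to\bar\tau/\cos\varphi$. Lemma \ref{lem:ring}(a) now gives $v(r(\bar\tau))\to\V(J^{\bar\tau})$.

This holds for every $\bar\tau>0$. Dominated convergence in \eqref{eq:balance} yields
\[
\sup_{r\ge0}|\rho(r)-P(\tau(r))|\to0,\qquad \rho(0)\to\rho_* .
\]
Put $r_M=r(1)$. For each $s>0$,
\[
r(s)-r_M=-\int_1^s\frac{ds'}{\rho(r(s'))}\ \longrightarrow\ -\int_1^s\frac{ds'}{P(s')} .
\]
The function $P$ is Lipschitz, bounded and strictly increasing, with $P(0)=0$. The limit is therefore a decreasing bijection from $(0,\infty)$ onto $\mathbb R$, and its inverse is $\tau_\infty$. It follows that $\rho(r_M+z)\to P(\tau_\infty(z))$ for each $z$. The convergence is uniform, because the functions are monotone, the limit is continuous, and $\rho(0)\to\rho_*$.

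Finally, the mass inside $r_M$ is $(\rho_*+o(1))\pi r_M^2$, and the mass outside is $O(r_M)$ by \eqref{eq:outer}. Hence $M/(\pi r_M^2)\to\rho_*$. \qed

\end{document}
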